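\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xc}{x_{\mathrm c}}
\newcommand{\Sc}{\Sigma_{\mathrm c}}
\newcommand{\RLE}{\mathcal{RLE}}
\newcommand{\ADLE}{\mathcal{ADLE}}
\DeclareMathOperator{\spr}{sp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Distributed Linear Parameter Estimation:\\ The Price of Almost Sure Agreement}
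\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the linear estimation model of Kar, Moura and Poor, with i.i.d.\ communication graphs that are connected on average, asymptotically efficient agents can agree almost surely at rates $t^{-\tau}$ with $\tau<1$. This paper shows that, for Gaussian noise, the exponent one is a threshold for all protocols, unless the network can create common knowledge. The cost of crossing it is measured by the deficiency, the number of observation rounds lost against the centralized estimator in the worst case over a bounded open parameter set. The cost is governed by the rate $v$ at which the network produces levels of mutual knowledge. This rate is finite for independent link failures among at least three agents and for pairwise gossip among at least four. Let $v$ be finite and let $\eps_t$ decrease slowly to zero with $\eps_t^2\log t\to\infty$. Then the least deficiency compatible with almost sure agreement within $\eps_t/t$ is asymptotically $\sigma^2/(2v^2\eps_t^2)$, where $\sigma^2/t$ is the centralized variance. From $\eps_t\asymp(\log t)^{-1/2}$ down to eventual exact agreement, the cost is of order $\log t$. The lower bounds hold at all times outside a set of density zero, even with unlimited messages and known noise covariances. The matching protocols also use unlimited messages, but they learn the covariances.
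\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}
A network that estimates a parameter without a fusion center has two tasks. Each agent should be about as accurate as a center holding all the data, and the agents should be close to one another, so that actions based on their estimates are compatible. Kar, Moura and Poor~\cite{KMP} achieve both for linear observations with unknown noise covariances and randomly failing links. Their consensus+innovations algorithm $\ADLE$ is asymptotically efficient~\cite[Theorem~3.3]{KMP}. Any two of its estimates differ by $o(t^{-\tau_0})$ almost surely (a.s.)\ whenever
\begin{equation}\label{eq:KMP}
\tau_0<\tau_1-\tau_2-\frac{1}{2+\eps_1},
\end{equation}
where $0<\tau_2<\tau_1\le1$ are the decay exponents of the weights and the noise has $2+\eps_1$ moments~\cite[Theorem~3.1]{KMP}. For Gaussian noise, suitable weights give every exponent below one. Analyses of related recursions stop at the same place. With steps of order $1/t$, the root mean square disagreement is bounded at order $1/t$ in~\cite{BFH}, and a pathwise bound of order $(\log t)^{1+\delta}/t$ on a fixed graph is obtained in~\cite{TK}. These are upper bounds for particular recursions, and they leave open whether the exponent one has any meaning for the estimation problem itself.

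We show that it does. The obstruction is invisible in the asymptotic covariance, which does not change if the agents ignore their last $o(t)$ observations. It appears in the next term of the mean square error. Write this error as $(\sigma^2/t)(1+d/t)$, where $\sigma^2/t$ is the centralized value. Then $d$ is the deficiency in the sense of Hodges and Lehmann~\cite{HL}, and it counts lost rounds of observations. We attach to every network of~\cite{KMP} a \emph{knowledge speed} $v\in(0,\infty]$, which is finite in the usual link failure and gossip models. For Gaussian noise and $v<\infty$ we obtain the following tradeoff.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\hline
Almost sure agreement within & Least deficiency\\
\hline
$\eps/t$, with $\eps>0$ fixed & bounded\\
$\eps_t/t$, with $\eps_t\downarrow0$ slowly and $\eps_t^2\log t\to\infty$ & asymptotically $\sigma^2/(2v^2\eps_t^2)$\\
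$K/(t\sqrt{\log t})$ or less, down to eventual equality & of order $\log t$\\
\hline
\end{tabular}
\end{center}
The lower bounds concern the worst case over an open parameter set and hold outside a set of times of density zero. They cover nonlinear, biased and randomized protocols. We also identify exactly which networks of~\cite{KMP} have no threshold at $1/t$. In the other direction, if messages are unrestricted, both losses in~\eqref{eq:KMP} can be removed: efficiency and agreement at rate $o(1/t)$ are attainable together with only two noise moments.

The closest lower bounds come from distributed computing. Unreliable links can prevent common knowledge, and with it simultaneous coordinated action~\cite{HM}. Where common knowledge is available, it supports continuous exact agreement~\cite{MM}. Varghese and Lynch~\cite{VL} introduced information levels, which differ by at most one between agents, and showed that the optimal disagreement probability in coordinated attack is inversely proportional to the number of rounds. Knight, Lehnherr and Rajsbaum~\cite{KLR} recently made that bound tight and identified the levels with iterated knowledge. Fraigniaud, Patt-Shamir and Rajsbaum~\cite{FPR1,FPR2} study optimal agreement over stochastic links, with a solution for two processes and partial results for more. We borrow the use of levels and of indistinguishability chains from this literature. Its quantitative bounds concern one decision on inputs given at the start. Here data keep arriving, accuracy is statistical, and agreement may fail at any finite number of times, so no single execution is forbidden. We know of no earlier lower bound on estimation error in terms of the almost sure agreement rate.

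The mechanism behind the constant is as follows. The centralized error multiplied by $t$ is a random walk. On that scale, we show that data from the last $j$ rounds can move an estimate by at most about $v\eps_tj$. Every protocol therefore tracks a random walk under a speed limit, which is the bounded velocity follower problem of Bene\v{s}, Shepp and Witsenhausen~\cite{BSW}. Two steps carry this reduction. The first turns an almost sure statement with no rate into a constraint on all link patterns in a window of logarithmic length. The second removes the recent data of all $N$ agents for essentially the cost of removing the data of one, which is why the constant is exact on every network of finite speed.

Section~\ref{sec:form} describes the model, the knowledge speed and the estimator, and Section~\ref{sec:main} states the results. Section~\ref{sec:aux} contains auxiliary results on networks and on tracking. Section~\ref{sec:prop} studies arbitrary protocols and then the proposed one. The theorems are proved in Section~\ref{sec:proofs}, and Section~\ref{sec:conc} lists what remains open.

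\subsection{Notation}
Time is discrete, and slot $t$ lies between times $t$ and $t+1$. We write $x^+=\max(x,0)$ and $[x]_c=\max(-c,\min(x,c))$, and set $\sgn(0)=1$. The symbol $\|\cdot\|$ is the Euclidean or the induced matrix norm, and $B(\cdot)$ is a standard Brownian motion. Unspecified positive constants $c$ and $C$ do not depend on time and may change between lines.

A statement holds \emph{for most $t$} if the set of times at which it fails has asymptotic density zero. A sequence $\{\eps_t\}$ is \emph{slow} if it is positive and nonincreasing and $\eps_{2t}/\eps_t\to1$. A slow sequence satisfies $t^{\gamma}\eps_t\to\infty$ for every $\gamma>0$.

The agents form the set $V=\{1,\dots,N\}$, with $N\ge2$. An undirected simple graph on $V$ is identified with its edge set.

\section{Problem Formulation}\label{sec:form}

\subsection{System Model and Preliminaries}
The parameter $\theta$ lies in a nonempty bounded open set $\Theta\subset\mathbb{R}^M$. In slot $t\ge0$, agent $n$ observes
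\[
\y_n(t)=H_n\theta+\zeta_n(t),
\]
and the active links form a graph $E_t$. Stacking the agents gives $\y(t)=H\theta+\zeta(t)$. The laws of the noise and of the graphs do not depend on $\theta$. We use the following assumptions.

\medskip
\noindent\textbf{(A.1)}: \emph{The vectors $\zeta(t)$ are i.i.d.\ with mean zero and positive definite covariance $R=\diag(R_1,\dots,R_N)$, and $\Sc=H^TR^{-1}H$ is invertible.}

\smallskip
\noindent\textbf{(A.2)}: \emph{The graphs $E_t$ are i.i.d.\ and independent of the noise. The set $\cE$ of graphs having positive probability has a connected union.}

\smallskip
\noindent\textbf{(A.3)}: \emph{The vectors $\zeta(t)$ are Gaussian.}
\medskip

In a \emph{protocol}, each agent has a state in an arbitrary measurable space. The initial states may depend on a random seed, which is independent of the noise and the graphs and whose law does not involve $\theta$. In slot $t$, agent $n$ receives the identity, the state at time $t$ and the current observation of each of its neighbors in $E_t$. Its state at time $t+1$ is any measurable function of these and of its own state and observation. A protocol is \emph{adaptive} if agent $n$ is given $H_n$, but not $R$ or the other sensing matrices.

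Fix a vector $\bu\ne0$. From its state at time $t$, agent $n$ produces an estimate $x_n(t)$ of $\vartheta=\bu^T\theta$. For positive definite $P$, let $\cK(P)=(H^TP^{-1}H)^{-1}H^TP^{-1}$, and let $\overline{\y}(t)=t^{-1}\sum_{s<t}\y(s)$. The centralized estimate
\[
\xc(t)=\bu^T\cK(R)\overline{\y}(t)
\]
is unbiased with variance $\sigma^2/t$, where $\sigma^2=\bu^T\Sc^{-1}\bu$. The \emph{deficiency} of agent $n$ and the \emph{spread} of the network are
\[
d_n(t)=\sup_{\theta\in\Theta}\frac{t^2}{\sigma^2}\left(\EE_\theta\big[(x_n(t)-\vartheta)^2\big]-\frac{\sigma^2}{t}\right),
\qquad
\spr(t)=\max_{n,l}|x_n(t)-x_l(t)|.
\]
A protocol \emph{has tolerance} $\{\eps_t\}$, a positive deterministic sequence, if
\begin{equation}\label{eq:tol}
\PP_\theta\Big(\limsup_{t\to\infty}\ t\,\spr(t)/\eps_t\le1\Big)=1\qquad\text{for every }\theta\in\Theta.
\end{equation}

\begin{remark}
Assumptions \textbf{(A.1)}--\textbf{(A.2)} are the observability, mean connectivity and independence conditions of~\cite{KMP}, and $\ADLE$ is an adaptive protocol. As in $\ADLE$, information travels one hop per slot, and a message cannot depend on which links are active in the slot in which it is sent. Treating one functional loses little. For a unit vector $\bu$, agreement of vector estimates in Euclidean norm implies agreement of their projections. Conversely, a scalar protocol can be run once for each coordinate.
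\end{remark}

\subsection{Knowledge Depth and Speed}
A \emph{word} of length $k$ is a sequence $\omega=(G_0,\dots,G_{k-1})\in\cE^k$. We write $E_{[s,t)}$ for the random word $(E_s,\dots,E_{t-1})$. Given an agent $n$, set $V_k=\{n\}$, and for $s=k-1,\dots,0$ let $V_s$ consist of $V_{s+1}$ and its neighbors in $G_s$. The \emph{view} $\kappa_n(\omega)$ is the sequence whose $s$-th entry consists of the edges of $G_s$ that meet $V_{s+1}$. It determines the sets $V_s$. Agent $n$ \emph{hears} agent $m$ in $\omega$ if $m\in V_0$. The word is \emph{complete} if every agent hears every agent.

Induction over the slots gives the following causality property. If $E_{[t-k,t)}=\omega$, then the state of $n$ at time $t$ is a function of
\begin{equation}\label{eq:causal}
\kappa_n(\omega),\quad\text{the states of $V_0$ at time $t-k$},\quad\text{and}\quad\{\y_m(t-k+s):\ 0\le s<k,\ m\in V_s\}.
\end{equation}
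If the agents retain all that they observe and receive, then agent $n$ can recover everything in~\eqref{eq:causal}.

Two words of equal length are \emph{adjacent} if some agent has the same view of both. The \emph{depth} $D(\omega)$ is the distance from $\omega$ to the set of incomplete words in this adjacency graph, with $D(\omega)=\infty$ if no incomplete word can be reached. Thus $D\ge1$ says that everybody has heard everybody, $D\ge2$ that everybody knows this, and $D=\infty$ that it is common knowledge. The \emph{knowledge speed} is
\begin{equation}\label{eq:v}
v=\sup_{k\ge1}\frac{\EE[D_k]}{k},\qquad D_k=D(E_{[0,k)}).
\end{equation}
Lemma~\ref{lm:speed} shows that $v>0$ and that $D_k/k\to v$ in probability.

\begin{example}\label{ex:tri}
Let $N=3$ and $0<p<1$. In each slot, with probability $p$ one uniformly chosen pair communicates, and otherwise no link is active. Ignore the idle slots of a word and let $r$ be the number of maximal runs of equal edges. The view of $n$ omits the last run if $n$ is not on that edge, and omits nothing else. Hence a word is complete exactly when $r\ge3$. A step in the adjacency graph can lower a positive $r$ by one, and never by more. So $D=(r-2)^+$ and $v=2p/3$.
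\end{example}

\subsection{Rate-Limited Estimator: Algorithm $\RLE$}
The rate-limited estimator ($\RLE$) takes as inputs the set $\cE$, a number $w\in(0,v)$ and a slow sequence $\{\eps_t\}$. The agents retain and forward everything, including their sensing matrices. Each of them evaluates the same slowly moving curve, at a point determined by its own knowledge.

\textbf{Curve Update}: Let $Q_n(s)$ be the sample covariance of $\y_n(0),\dots,\y_n(s-1)$, with divisor $s$. Put $\widehat x(0)=0$ and, for $s\ge1$,
\[
\widehat R(s)=\diag\big(Q_1(s),\dots,Q_N(s)\big)+s^{-1}I,\qquad
\widehat x(s)=\bu^T\cK(\widehat R(s))\,\overline{\y}(s).
\]
The regularization of the sample covariances follows~\cite{KMP}. With $c_s=w\eps_s/s$, define $Z(0)=0$, $Z(1)=\widehat x(1)$ and, for $s\ge1$,
\begin{equation}\label{eq:Z}
Z(s+1)=\begin{cases}
Z(s)+[\widehat x(s)-Z(s)]_{c_s}&\text{if }|\widehat x(s)-Z(s)|\le s^{-1/3},\\
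\widehat x(s)&\text{otherwise (a \emph{reset}).}
\end{cases}
\end{equation}
Extend $Z$ to $[0,\infty)$ by linear interpolation.

\textbf{Estimate Update}: For integers $0\le s\le t$, let $\ell_n(s,t)$ be the least depth of a word that gives agent $n$ the same view as $E_{[s,t)}$. The agent sets
\begin{equation}\label{eq:pointer}
s_n(t)=\min_{0\le s\le t}\left(s+\frac{\ell_n(s,t)}{w}\right),\qquad x_n(t)=Z(s_n(t)).
\end{equation}
Lemma~\ref{lm:pointer} shows that it holds the data needed for this computation.

\section{Main Results}\label{sec:main}
The proofs are given in Section~\ref{sec:proofs}. The first theorem is the lower bound. It applies also to protocols that know $H$, $R$ and the law of the graphs.

\begin{theorem}\label{th:lower}
Assume \textbf{(A.1)}--\textbf{(A.3)} and $v<\infty$. Let $\eps_t\to0$ and $\eps_t^2\log t\to\infty$. For every protocol with tolerance $\{\eps_t\}$, every agent $n$ and every $\eta>0$,
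\[
d_n(t)\ge(1-\eta)\,\frac{\sigma^2}{2v^2\eps_t^2}\qquad\text{for most }t.
\]
\end{theorem}

By Proposition~\ref{prop:finite}, $v$ is finite if $N\ge3$ and the links fail independently, each with positive probability. It is also finite if $N\ge4$ and exactly one pair communicates in each slot. The second theorem shows that the constant cannot be increased.

\begin{theorem}\label{th:upper}
Assume \textbf{(A.1)}--\textbf{(A.2)}, and let $0<w<v$ and $\{\eps_t\}$ be slow. Then $\RLE$ is an adaptive protocol with tolerance $\{\eps_t\}$, and $\sqrt t\,(x_n(t)-\xc(t))\to0$ in probability for each $n$. If \textbf{(A.3)} also holds, then for every $\eta>0$ there is a constant $C_\eta$ such that
\[
d_n(t)\le(1+\eta)\,\frac{\sigma^2}{2w^2\eps_t^2}+C_\eta\qquad\text{for all $n$ and all }t\ge1.
\]
\end{theorem}

Applied to each coordinate, the first assertion gives the limit law $\mathcal N(0,\Sc^{-1})$ of~\cite{KMP} together with agreement faster than any rate in~\eqref{eq:KMP}, using only second moments. Since $w$ may be arbitrarily close to $v$, the two theorems match for slow sequences in the range of Theorem~\ref{th:lower}. In particular, learning the covariances does not change the leading term. In Example~\ref{ex:tri} the price of agreement is $9\sigma^2/(8p^2\eps_t^2)$.

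The last theorem treats all networks satisfying \textbf{(A.2)} and the fastest agreement rates.

\begin{theorem}\label{th:threshold}
Assume \textbf{(A.1)}--\textbf{(A.3)}.
\begin{enumerate}
\item[(i)] If some word has infinite depth, there is an adaptive protocol with $\spr(t)=0$ for all $t$ and $\sup_{n,t}d_n(t)<\infty$.
\item[(ii)] Suppose every word has finite depth, and consider any protocol and any agent $n$. If $t\,\spr(t)\to0$ a.s.\ for every $\theta\in\Theta$, then for every $K$ we have $d_n(t)\ge K$ for most $t$. If, for some $\tau>1$, $t^\tau\spr(t)\to0$ a.s.\ for every $\theta\in\Theta$, then $d_n(t)\ge c\log t$ for most $t$.
\item[(iii)] If $v<\infty$ and $K>0$, every protocol with tolerance $\{K/\sqrt{\log t}\}$ satisfies $d_n(t)\ge c\log t$ for each $n$ and most $t$.
\item[(iv)] On every network there is an adaptive protocol with $d_n(t)\le C\log(t+1)$ for which, a.s., $\spr(t)=0$ for all large $t$.
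\end{enumerate}
The constants $c>0$ in (ii) and (iii) do not depend on the protocol.
\end{theorem}

Thus, for Gaussian noise, a spread of order $1/t$ is always compatible with bounded deficiency. A spread $o(1/t)$ is compatible with it if and only if some word has infinite depth. Such words exist when the graph is fixed and when $N=2$, since every agent then knows the whole word.

\begin{remark}
The exceptional times in the lower bounds cannot be removed. The protocol for (iv) uses a delay of order $\log t$. At times $t_1<t_2<\cdots$ one may use the delay $i$ at time $t_i$ instead. The same proof then gives eventual exact agreement and $d_n(t_i)\le Ci$, however fast $t_i$ grows.
\end{remark}

\section{Some Results on Depth and Tracking}\label{sec:aux}
The results of this section do not involve the sensing model. Their proofs are in Appendix~\ref{app:aux}. The first concerns the concatenation $\omega\omega'$, in which $\omega'$ is the more recent part.

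\begin{lemma}\label{lm:concat}
For all words $\omega$ and $\omega'$:
\begin{enumerate}
\item[(a)] $D(\omega\omega')\ge D(\omega)+D(\omega')$.
\item[(b)] Suppose $D(\omega)\ge2$ and $r=D(\omega\omega')<\infty$. Let $\omega_i\omega_i'$, $0\le i\le r$, be a shortest path from $\omega\omega'$ to an incomplete word, where each $\omega_i'$ has the length of $\omega'$. Then for each agent $m$ there are an index $i_m$ with $D(\omega')\le i_m<r$ and an agent $a_m$ who does not hear $m$ in $\omega'_{i_m}$.
\end{enumerate}
\end{lemma}

The point of (b) is that the indices of all agents lie in one segment of length $D(\omega\omega')-D(\omega')$. When $v<\infty$ and $\omega$ is much shorter than $\omega'$, the next lemma shows that this segment is typically a negligible part of the path.

\begin{lemma}\label{lm:speed}
Under \textbf{(A.2)}, $v>0$ and $D_k/k\to v$ in probability. For each $w\in(0,v)$ there are constants $c,C>0$ such that $\PP(D_k<wk)\le Ce^{-ck}$ for all $k$.
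\end{lemma}

\begin{proposition}\label{prop:finite}
Assume \textbf{(A.2)}. If $N\ge3$ and $\cE$ is closed under deletion of edges, then $v\le3$. If $N\ge4$ and every graph in $\cE$ is a single edge, then $v\le2$.
\end{proposition}

The last lemma is a lower bound for tracking. Its index counts backward from the present.

\begin{lemma}\label{lm:track}
Let $\cF^I\subseteq\dots\subseteq\cF^0$ be $\sigma$-fields, let $S_i$ and $\mu_i$ be real $\cF^i$-measurable random variables, and let $b,\gamma>0$. Suppose that each $S_{i-1}-S_i$ is $\mathcal N(0,\gamma^2)$ and independent of $\cF^i$, and that
\begin{equation}\label{eq:cone}
|\mu_0-\mu_i|\le bi\qquad\text{for all }1\le i\le I
\end{equation}
with probability at least $1-\beta$. Then, for every $z\ge0$,
\[
\PP(|\mu_0-S_0|>z)\ge\PP\Big(\max_{0\le i\le I}\big(\gamma B(i)-bi\big)>z\Big)-\beta.
\]
\end{lemma}

\section{Agreement Constraints and Asymptotic Properties}\label{sec:prop}
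Throughout this section \textbf{(A.1)}--\textbf{(A.2)} are in force.

\subsection{Arbitrary Protocols}\label{sec:arb}
Fix a protocol, a value of $\theta$ and a deterministic sequence $\{\delta_t\}$ such that
\begin{equation}\label{eq:delta}
\PP_\theta\big(\spr(t)\le\delta_t\text{ for all large }t\big)=1.
\end{equation}
Let $\underline p\in(0,1/2]$ be a lower bound on the probabilities of the graphs in $\cE$. For $T$ a power of two and $T\le t<2T$, put
\[
k_t=\left\lfloor\frac{\log T}{2\log(1/\underline p)}\right\rfloor .
\]
Let $A_t$ be the event that there is a word in $\cE^{k_t}$ which, substituted for $E_{[t-k_t,t)}$, would make the spread at time $t$ exceed $\delta_t$. The seed, the observations and the earlier graphs are unchanged in this substitution. We first show that a protocol must usually be prepared for all these words at once.

\begin{lemma}\label{lm:counter}
There is a set $\mathcal T$ of times, of density one, along which $\PP_\theta(A_t)\to0$.
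\end{lemma}

\begin{proof}
Fix a large power of two $T$, let $k=k_T$ and $q=T^{-1/2}\le\underline p^{\,k}$, and put $F_t=\{\spr(t)>\delta_t\}$. Let $\mathcal H_s$ be generated by the seed, the entire observation sequence and $E_{[0,s)}$. For $T\le t<2T$,
\[
A_t\in\mathcal H_{t-k},\qquad F_t\in\mathcal H_t,\qquad\PP_\theta(F_t\mid\mathcal H_{t-k})\ge q\,1_{A_t}.
\]
Hence $\EE_\theta[1_{F_t^c}\exp(q1_{A_t})\mid\mathcal H_{t-k}]\le1$. By successive conditioning, the product of these variables over one residue class modulo $k$ in $[T,2T)$ has mean at most one. Let $\nu$ count the events $A_t$ that occur in this class. Markov's inequality gives
\[
\PP_\theta(\nu>T^{3/4})\le e^{-T^{1/4}}+\PP_\theta\Big(\bigcup_{t\ge T}F_t\Big).
\]
The right side is the same for all classes and tends to zero by~\eqref{eq:delta}. Summing over the classes,
\[
\sum_{T\le t<2T}\PP_\theta(A_t)\le kT^{3/4}+o(T)=o(T).
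\]
So the Ces\`aro means of $\PP_\theta(A_t)$ tend to zero. For a bounded nonnegative sequence, this is equivalent to convergence to zero along a set of density one.
\end{proof}

Enlarge the probability space by an independent copy $\{\y'(s)\}$ of the observation sequence. Let $\cF_s$ be generated by the seed, all the graphs, the whole copy, and $\y(0),\dots,\y(s-1)$. The next lemma limits the influence of recent observations.

\begin{lemma}\label{lm:anchor}
Suppose every word has finite depth. Let $1\le j<j'\le k_t$, and put
\[
\omega=E_{[t-j',t-j)},\qquad\omega'=E_{[t-j,t)},\qquad\Lambda=D(\omega\omega')+N\big(D(\omega\omega')-D(\omega')\big).
\]
For each $n$ there is an $\cF_{t-j}$-measurable random variable $\mu$ such that
\[
\PP_\theta\big(|x_n(t)-\mu|>\Lambda\delta_t\big)\le N\,\PP_\theta(A_t)+\PP(D_{j'-j}<2).
\]
\end{lemma}

\begin{proof}
Set $\mu=0$ if $D(\omega)<2$. Otherwise let $r=D(\omega\omega')$, and choose a path, indices $i_m$ and agents $a_m$ as in Lemma~\ref{lm:concat}(b), by a fixed rule depending only on $\omega\omega'$.

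Let $Y_m$ be the block of observations of agent $m$ in slots $t-j,\dots,t-1$, and let $Y=(Y_1,\dots,Y_N)$. Hold the seed, the graphs and the earlier observations fixed. Let $f_m(Y)$ be the estimate of agent $a_m$ at time $t$ when $\omega_{i_m}\omega'_{i_m}$ is substituted for $\omega\omega'$. By~\eqref{eq:causal}, $f_m$ does not depend on $Y_m$.

Call a value of $Y$ good if $A_t$ does not occur for it. For a good value, the $N$ estimates produced under each word of the path span an interval of length at most $\delta_t$. Consecutive intervals intersect, because some agent has the same view of both words. Therefore, for good $Y$,
\begin{equation}\label{eq:chain}
|x_n(t)-f_1(Y)|\le r\delta_t,\qquad|f_m(Y)-f_l(Y)|\le\big(r-D(\omega')\big)\delta_t\quad\text{for all }m,l.
\end{equation}

Let $Y^{(m)}$ be obtained from $Y$ by replacing its first $m$ blocks with the corresponding blocks of the copy. Each $Y^{(m)}$ has the same joint law with the fixed variables as $Y$ has. So $Y^{(0)},\dots,Y^{(N-1)}$ are all good outside an event of probability at most $N\PP_\theta(A_t)$. We have $f_m(Y^{(m-1)})=f_m(Y^{(m)})$ for every $m$, and for $m<N$ the bound~\eqref{eq:chain} compares $f_m(Y^{(m)})$ with $f_{m+1}(Y^{(m)})$. Outside that event, it follows that
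\[
|f_1(Y)-f_N(Y^{(N)})|\le(N-1)\big(r-D(\omega')\big)\delta_t.
\]
The variable $\mu=f_N(Y^{(N)})$ is $\cF_{t-j}$-measurable, and the claim follows from the first part of~\eqref{eq:chain}.
\end{proof}

These lemmas will give lower bounds on the distance to the centralized estimate,
\[
\Delta_n(t,\theta)=\frac{t^2}{\sigma^2}\,\EE_\theta\big[(x_n(t)-\xc(t))^2\big].
\]
To pass to the deficiency without assuming unbiasedness, we use the integration by parts that underlies the van Trees inequality~\cite{GL}.

\begin{lemma}\label{lm:bias}
Assume \textbf{(A.3)}. Let $g_t\ge0$, and suppose that for each $\theta\in\Theta$ we have $\Delta_n(t,\theta)\ge g_t$ for most $t$. Then, for every $\eta\in(0,1)$,
\[
d_n(t)\ge(1-\eta)^2g_t-C/\eta\qquad\text{for most }t,
\]
where $C$ depends only on $\Theta$, $\bu$ and $\Sc$.
\end{lemma}

\begin{proof}
Take a probability density $\pi=\phi^2$, with $\phi$ smooth and compactly supported in $\Theta$. Let $\partial$ denote differentiation in $\theta$ along the vector $\Sc^{-1}\bu$, and put $J=4\int(\partial\phi)^2$. Write $\EE_\pi$ for expectation when $\theta$ has density $\pi$, and let $\overline\Delta=\int\Delta_n(t,\theta)\pi(\theta)\,d\theta$. If $\overline\Delta=\infty$, then $d_n(t)=\infty$, so suppose it is finite.

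The density $p_\theta$ of $\y(0),\dots,\y(t-1)$ satisfies $\partial\log p_\theta=t(\xc(t)-\vartheta)$. The statistic $X=x_n(t)-\xc(t)$ does not involve $\theta$. Integration by parts in $\theta$ and the Cauchy--Schwarz inequality give
\[
\big|\EE_\pi[X(\xc(t)-\vartheta)]\big|=t^{-1}\big|\EE_\pi[X\,\partial\log\pi]\big|\le\sigma t^{-2}\sqrt{J\overline\Delta}.
\]
Expand $(x_n(t)-\vartheta)^2=(X+\xc(t)-\vartheta)^2$ and bound the supremum over $\Theta$ by the average. This yields
\[
d_n(t)\ge\overline\Delta-\frac{2}{\sigma}\sqrt{J\overline\Delta}\ge(1-\eta)\overline\Delta-\frac{J}{\eta\sigma^2}.
\]
By bounded convergence, the Ces\`aro means of the $\pi$-measure of $\{\theta:\Delta_n(t,\theta)<g_t\}$ tend to zero. This measure is therefore at most $\eta$ for most $t$, and at those times $\overline\Delta\ge(1-\eta)g_t$.
\end{proof}

\subsection{The Algorithm $\RLE$}
Let $0<w<v$ and let $\{\eps_t\}$ be slow. The following three lemmas are proved in Appendix~\ref{app:prop}. The first says that the agents read the curve at nearby and recent points.

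\begin{lemma}\label{lm:pointer}
For all $n$, $l$ and $t$, we have $0\le s_n(t)\le t$ and $|s_n(t)-s_l(t)|\le1/w$. At time $t$, agent $n$ can compute $\widehat x(s)$ and $Z(s)$ for all integers $0\le s\le\lceil s_n(t)\rceil$. Moreover, $\PP(t-s_n(t)>z)\le Ce^{-cz}$ for all $z\ge0$, uniformly in $t$.
\end{lemma}

\begin{lemma}\label{lm:path}
Almost surely there are only finitely many resets. With $h_t=\lceil t^{3/4}\rceil$,
\[
\sqrt t\max_{t-h_t\le s\le t}|Z(s)-\xc(t)|\to0\quad\text{in probability.}
\]
\end{lemma}

\begin{lemma}\label{lm:mse}
Assume \textbf{(A.3)} and let $\eta>0$. There are constants $C$ and $C_\eta$ such that, for all $\theta$ and all integers $t\ge1$,
\begin{align}
\EE_\theta\big[(\widehat x(t)-\vartheta)^2\big]&\le\frac{\sigma^2}{t}+\frac{C}{t^2},\label{eq:msehat}\\
\EE_\theta\big[(Z(t)-\vartheta)^2\big]&\le\frac{\sigma^2}{t}+\frac{\sigma^2}{t^2}\left((1+\eta)\frac{\sigma^2}{2w^2\eps_t^2}+C_\eta\right).\label{eq:mseZ}
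\end{align}
\end{lemma}

\section{Proofs of Main Results}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Since $v<\infty$, every word has finite depth. Fix $\theta\in\Theta$, a number $v'>v$, and $\alpha>1$ with $\alpha v<v'$. By~\eqref{eq:tol}, condition~\eqref{eq:delta} holds with $\delta_t=\alpha\eps_t/t$. All limits in $t$ below are taken along the set $\mathcal T$ of Lemma~\ref{lm:counter}.

Fix $a>0$ and an integer $I\ge1$, and let $h=\lfloor a/\eps_t^2\rfloor$. Then $h\to\infty$, and the hypothesis $\eps_t^2\log t\to\infty$ gives
\begin{equation}\label{eq:fit}
2Ih\le k_t\qquad\text{for all large }t.
\end{equation}
For $1\le i\le I$, apply Lemma~\ref{lm:anchor} with $j=ih$ and $j'=j+\lceil\sqrt j\,\rceil$. Call the resulting variables $\mu^{(i)}$ and $\Lambda_i$. By Lemma~\ref{lm:speed}, $\PP(D_{j'-j}<2)\to0$, and both $D(\omega\omega')/j$ and $D(\omega')/j$ tend to $v$ in probability. Hence $\Lambda_i/(ih)\to v$, and
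\begin{equation}\label{eq:radius}
t\eps_t\,\Lambda_i\delta_t=\alpha\eps_t^2\Lambda_i\longrightarrow\alpha vai<v'ai\qquad\text{in probability.}
\end{equation}

Put $\mu^{(0)}=x_n(t)$, and for $0\le i\le I$ define
\[
\cF^i=\cF_{t-ih},\qquad\mu_i=t\eps_t(\mu^{(i)}-\vartheta),\qquad S_i=\eps_t\sum_{s<t-ih}\bu^T\cK(R)\zeta(s).
\]
Then $\mu_0-S_0=t\eps_t(x_n(t)-\xc(t))$. Each increment $S_{i-1}-S_i$ is centered Gaussian, is independent of $\cF^i$, and has variance $\sigma^2h\eps_t^2\to\sigma^2a$. By Lemmas~\ref{lm:counter} and~\ref{lm:anchor} and by~\eqref{eq:radius}, condition~\eqref{eq:cone} holds with $b=v'a$ with probability tending to one. Integrate the bound of Lemma~\ref{lm:track} against $2z\,dz$ and apply Fatou's lemma to obtain
\begin{equation}\label{eq:grid}
\liminf_{t\in\mathcal T}\ \sigma^2\eps_t^2\,\Delta_n(t,\theta)\ge\EE\Big[\Big(\max_{0\le i\le I}\big(\sigma B(ia)-v'ia\big)\Big)^2\Big].
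\end{equation}

The set $\mathcal T$ does not depend on $a$ or $I$. Take $a=2^{-r}$ and $I=4^r$, and let $r\to\infty$. The maximum in~\eqref{eq:grid} increases to $\sup_{s\ge0}(\sigma B(s)-v's)$. This supremum is exponentially distributed with mean $\sigma^2/(2v')$, so its second moment is $\sigma^4/(2v'^2)$. Thus
\[
\liminf_{t\in\mathcal T}\ \eps_t^2\,\Delta_n(t,\theta)\ge\frac{\sigma^2}{2v'^2}.
\]
Since $v'>v$ and $\theta$ were arbitrary, Lemma~\ref{lm:bias} applies with $g_t=(1-\eta)\sigma^2/(2v^2\eps_t^2)$ for every $\eta\in(0,1)$. As $g_t\to\infty$ and $\eta$ is arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
By Lemma~\ref{lm:pointer}, $\RLE$ is an adaptive protocol. That lemma and the Borel--Cantelli lemma show that, a.s., all the points $s_n(t)$ lie in $[t-h_t,t]$ for large $t$. By Lemma~\ref{lm:path}, this interval eventually contains no reset, so the slope of $Z$ on it is at most $c_{t-h_t}$ in absolute value. Hence
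\[
\spr(t)\le c_{t-h_t}/w=(1+o(1))\,\eps_t/t.
\]
The convergence in probability also follows from Lemma~\ref{lm:path}.

For the deficiency we use a bound that will be needed again. Let $F(s)$, $s\ge0$, be estimates that depend only on the observations, interpolated linearly between integers. Suppose their mean square errors are bounded uniformly in $s$ and $\theta\in\Theta$, and are at most $\sigma^2/s+\sigma^2g_s/s^2$ at integers $s\ge1$, with $g_s\ge0$ nondecreasing. Let $s^*\in[0,t]$ depend only on the graphs, and put $L=t-\lfloor s^*\rfloor$. On $\{L\le t/2\}$, convexity shows that the mean square error of $F(s^*)$ given the graphs is at most
\[
\frac{\sigma^2}{t-L}+\frac{\sigma^2g_t}{(t-L)^2}\le\frac{\sigma^2}{t}+\frac{\sigma^2}{t^2}\Big(2L+g_t\Big(1+\frac{6L}{t}\Big)\Big).
\]
So the deficiency of $F(s^*)$ at time $t$ is at most
\begin{equation}\label{eq:delay}
2\,\EE[L]+g_t\big(1+6\,\EE[L]/t\big)+Ct^2\,\PP(L>t/2).
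\end{equation}
Take $F=Z$ and $s^*=s_n(t)$, with $g_t$ the expression in parentheses in~\eqref{eq:mseZ}. By Lemma~\ref{lm:pointer}, $L$ has an exponential tail uniformly in $t$. Since $g_t=o(t)$, the bound~\eqref{eq:delay} is $g_t+O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:threshold}]
(i) Let $s^*(t)$ be the least $s\in\{0,\dots,t\}$ with $D(E_{[s,t)})<\infty$. This depth is finite exactly when $\ell_n(s,t)$ is, so every agent can compute $s^*(t)$. For $s<s^*(t)$ the word $E_{[s,t)}$ is complete, so every agent can output $\widehat x(s^*(t))$. If a word of infinite depth occurs as a consecutive block in $E_{[s,t)}$, then $s^*(t)>s$ by Lemma~\ref{lm:concat}(a). Hence $t-s^*(t)$ has a geometric tail. By~\eqref{eq:msehat} and~\eqref{eq:delay}, the deficiency is bounded above.

(ii) Fix $\theta$, and suppose that~\eqref{eq:delta} holds with $\delta_t=\eps_t/t$ and $\eps_t\to0$. Let $j=j_t$ be the largest integer with $2j\le k_t$ and $|\cE|^{2j}\eps_t\le1$, so that $j_t\to\infty$. Apply Lemma~\ref{lm:anchor} with $j'=2j$. A finite depth is less than the number of words of the given length, so $t\Lambda\delta_t\le N+1$. Thus $t|x_n(t)-\mu|\le N+1$ with probability tending to one along $\mathcal T$.

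Given $\cF_{t-j}$, the variable $t(\xc(t)-\mu)$ is Gaussian with variance $j\sigma^2$. Whatever its mean, for large $t$ its absolute value exceeds $\sigma\sqrt j/2+N+1$ with probability at least $0.6$. Hence $t|x_n(t)-\xc(t)|\ge\sigma\sqrt j/2$ with probability at least $1/2$, and
\[
\Delta_n(t,\theta)\ge j_t/8\qquad\text{for all large }t\in\mathcal T.
\]

If $t^\tau\spr(t)\to0$, take $\eps_t=t^{1-\tau}$. Then $j_t\ge c\log t$ for large $t$, and Lemma~\ref{lm:bias} gives the claim. If only $t\,\spr(t)\to0$, choose increasing times $t_i$ with
\[
\PP_\theta\Big(\sup_{t\ge t_i}t\,\spr(t)>1/i\Big)\le2^{-i},
\]
and put $\eps_t=1/i$ for $t_i\le t<t_{i+1}$. The Borel--Cantelli lemma gives~\eqref{eq:delta}. So for each $\theta$ and each constant $g$, we have $\Delta_n(t,\theta)\ge g$ for most $t$. Apply Lemma~\ref{lm:bias} with $g_t=g$ large and $\eta=1/2$.

(iii) In the proof of Theorem~\ref{th:lower}, the hypothesis $\eps_t^2\log t\to\infty$ was used only for~\eqref{eq:fit}. When $\eps_t=K/\sqrt{\log t}$, that inequality still holds for $I=1$ and a small $a$ depending on $K$ and $\underline p$. The right side of~\eqref{eq:grid}, with $v'=2v$, is then a positive constant independent of $\theta$ and of the protocol. Lemma~\ref{lm:bias} completes the argument.

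(iv) Fix any $w\in(0,v)$ and let agent $n$ output
\[
\widehat x\Big(\min\big\{\lfloor s_n(t)\rfloor,\ (t-\lceil K\log t\rceil)^+\big\}\Big).
\]
For $K$ large, Lemma~\ref{lm:pointer} and the Borel--Cantelli lemma show that, a.s., the minimum eventually equals its second entry for every $n$. The agents then agree exactly. The deficiency bound follows from~\eqref{eq:msehat} and~\eqref{eq:delay}.
\end{proof}

\section{Conclusion}\label{sec:conc}
For Gaussian noise, the agreement exponents of~\cite{KMP} approach a threshold of the estimation problem itself. On networks that cannot create common knowledge, bounded deficiency permits a spread of order $1/t$ and rules out $o(1/t)$. When the knowledge speed is finite, the cost of going further grows as the inverse square of the tolerance, with a constant that depends on the network only through that speed, until it saturates at order $\log t$.

Several questions are not settled here. We have not determined the constant in the logarithmic regime, which appears related to the optimal error probabilities studied in~\cite{FPR1,FPR2}. Our bounds on the deficiency require Gaussian noise. Finally, $\RLE$ forwards all data and computes depths by exhaustive search, and we do not know whether a recursion with the small state of $\ADLE$ can attain the same constant.

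\appendix

\section{Proofs in Section~\ref{sec:aux}}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lm:concat}]
The view $\kappa_a(\omega\omega')$ ends with $\kappa_a(\omega')$. When the backward recursion for agent $a$ reaches the end of $\omega$, its current set consists of the agents that $a$ hears in $\omega'$. If $m$ is one of them, the sets for $a$ contain those for $m$ throughout $\omega$. This proves the following fact.
\begin{quote}
$(*)$ If $a$ hears $m$ in $\omega'$, then $\kappa_a(\omega\omega')$ determines $\kappa_m(\omega)$, and $a$ hears in $\omega\omega'$ everybody whom $m$ hears in $\omega$.
\end{quote}
Every agent hears itself. By $(*)$, a concatenation is therefore complete if either factor is complete.

Both claims concern only the case $r=D(\omega\omega')<\infty$. Take a shortest path $\omega_i\omega_i'$, and let $n_i$ be an agent with the same view of its $i$-th and $(i+1)$-th words. That agent has the same view of the two suffixes and, by $(*)$, of the two prefixes. So $\{\omega_i\}$ and $\{\omega_i'\}$ are walks in their adjacency graphs, possibly with repetitions, and both end at incomplete words. In particular $r\ge D(\omega')$, and $\omega_i'$ is complete for $i<D(\omega')$.

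For such $i$, $(*)$ gives $\kappa_m(\omega_i)=\kappa_m(\omega_{i+1})$ for every $m$. Each edge appears in the view of its endpoints, so $\omega_i=\omega_{i+1}$. The prefix thus still equals $\omega$ after $D(\omega')$ steps, and it needs at least $D(\omega)$ further steps to become incomplete. This proves (a).

For (b), suppose that $n_i$ hears $m$ in $\omega_i'$ for every $i<r$. Then $(*)$ gives $\kappa_m(\omega)=\kappa_m(\omega_r)$, so $D(\omega)\le1$, contrary to the hypothesis. Hence there is $i_m<r$ such that $a_m=n_{i_m}$ does not hear $m$ in $\omega'_{i_m}$. That word is incomplete, so $i_m\ge D(\omega')$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:speed}]
List the graphs of $\cE$ and repeat the list $N$ times. Their union is connected, so the resulting word is complete. It has positive probability, and thus $v>0$.

Given $w\in(0,v)$, choose $k_0$ and $K$ with $\EE[\min(D_{k_0},K)]>wk_0$. By Lemma~\ref{lm:concat}(a), $D_k$ is at least a sum of $\lfloor k/k_0\rfloor$ independent copies of $\min(D_{k_0},K)$. Hoeffding's inequality gives the exponential bound, and with it the convergence when $v=\infty$. If $v<\infty$, then $\EE[D_k/k]\le v$, and so
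\[
\EE\,|D_k/k-v|\le2\,\EE\big[(v-D_k/k)^+\big]\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Suppose $\cE$ is closed under deletion of edges. Then $\kappa_n(\omega)$ is itself a word, and it gives agent $n$ the same view as $\omega$. In the last nonempty slot of $\omega$, it keeps only edges containing $n$. No edge contains three agents, so applying $\kappa_1$, $\kappa_2$ and $\kappa_3$ in turn empties that slot. After at most $3k$ steps all slots are empty, and $D_k\le3k$.

Now suppose every graph in $\cE$ is a single edge. A suffix whose edges avoid some agent can be replaced, in one step, by any suffix of the same length avoiding that agent. Consider a suffix $fe^j$, consisting of an edge $f$ followed by $j$ copies of an edge $e$. If some agent lies on neither edge, one step turns it into $e^{j+1}$. Otherwise $N=4$ and the edges are disjoint. By connectivity some $g\in\cE$ meets both, and two steps lead through $fg^j$ to $g^{j+1}$. Within $2k$ steps we reach a constant word, which is incomplete. So $D_k\le2k$.
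\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:track}]
Define $\cF^i$-measurable variables $z_i$ by $z_I=\mu_I$ and
\[
z_{i-1}=z_i+[\mu_{i-1}-z_i]_b .
\]
We claim that $|\mu_0-z_i|\le bi$ for all $i$ on the event~\eqref{eq:cone}. This holds for $i=I$. Suppose it holds for $i$. If $z_{i-1}=\mu_{i-1}$, it holds for $i-1$. If $z_{i-1}=z_i+b<\mu_{i-1}$, then
\[
z_{i-1}-b(i-1)\le\mu_{i-1}-b(i-1)\le\mu_0\le z_i+bi=z_{i-1}+b(i-1).
\]
The remaining case is symmetric. In particular, $z_0=\mu_0$ on the event~\eqref{eq:cone}.

Put $W_i=S_i-z_i$ and $\xi_i=\sgn(W_i)(S_{i-1}-S_i)$. By symmetry, $\xi_i$ is $\mathcal N(0,\gamma^2)$ and independent of $\cF^i$. It is $\cF^{i-1}$-measurable, so the $\xi_i$ are i.i.d. On the whole probability space,
\[
|W_{i-1}|\ge\sgn(W_i)\,W_{i-1}\ge|W_i|+\xi_i-b.
\]
Hence $|W_0|\ge\max_{0\le i\le I}(\xi_1+\dots+\xi_i-bi)$, which gives the assertion.
\end{proof}

\section{Proofs in Section~\ref{sec:prop}}\label{app:prop}

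\begin{proof}[Proof of Lemma~\ref{lm:pointer}]
By the definition of depth,
\[
D(E_{[s,t)})-1\le\ell_n(s,t)\le D(E_{[s,t)})\qquad\text{for every }n.
\]
This gives $|s_n(t)-s_l(t)|\le1/w$. Since $\ell_n\ge0$ and $\ell_n(t,t)=0$, we also have $0\le s_n(t)\le t$. If an integer $s\ge0$ is less than $s_n(t)$, then $\ell_n(s,t)>0$, so $E_{[s,t)}$ is complete. By~\eqref{eq:causal}, agent $n$ then holds $H$ and $\y(s)$. This suffices to compute $\widehat x$ and $Z$ up to $\lceil s_n(t)\rceil$.

Let $z\ge1/w$. If $t-s_n(t)>z$, some $j\le t$ satisfies $j-\ell_n(t-j,t)/w>z$. Then $j>z$ and
\[
D(E_{[t-j,t)})<w(j-z)+1\le wj.
\]
Summing the bound of Lemma~\ref{lm:speed} over $j>z$ proves the tail estimate. Smaller $z$ are covered by enlarging $C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:path}]
Write $\overline\zeta(s)=s^{-1}\sum_{r<s}\zeta(r)$. Since $\cK(P)H=I$ for every $P$,
\begin{equation}\label{eq:hat}
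\widehat x(s)-\vartheta=\bu^T\cK(\widehat R(s))\,\overline\zeta(s).
\end{equation}
By the strong law, $\widehat R(s)\to R$ a.s. Let $J_t$ be the smallest interval containing $\widehat x(s)$ for $t-2h_t\le s\le t$. By~\eqref{eq:hat} and the law of the iterated logarithm, its length is $o(t^{-1/3})$ a.s. Since $h_t=o(t)$, Kolmogorov's maximal inequality shows that $\sqrt t\max_s\|\overline\zeta(s)-\overline\zeta(t)\|\to0$ in probability over the same window. Hence $\sqrt t\sup_{x\in J_t}|x-\xc(t)|\to0$ in probability.

At each step $s$ of the window, $Z$ either reaches $\widehat x(s)\in J_t$ or moves toward it by $c_s\ge c_t$. So
\[
\dist(Z(s+1),J_t)\le\big(\dist(Z(s),J_t)-c_t\big)^+.
\]
Also $|Z(s+1)-\widehat x(s)|\le s^{-1/3}$ by~\eqref{eq:Z}, so the distance after the first step is at most $(t-2h_t)^{-1/3}$. As $\{\eps_t\}$ is slow, this is less than $(h_t-1)c_t$ for large $t$. Then $Z(s)\in J_t$ for all $s\in[t-h_t,t]$, which proves the second assertion. It also gives $|\widehat x(t)-Z(t)|=o(t^{-1/3})$ a.s., which proves the first.
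\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:mse}]
We first bound the error $\rho_s=\widehat x(s)-\xc(s)$ caused by learning the covariances. By~\eqref{eq:hat},
\[
\rho_s=\bu^T\big(\cK(\widehat R(s))-\cK(R)\big)\overline\zeta(s).
\]
Under \textbf{(A.3)}, every moment of $\sqrt s\,\|\widehat R(s)-R\|$ and of $\sqrt s\,\|\overline\zeta(s)\|$ is bounded in $s$. The map $\cK$ is Lipschitz in a neighborhood of $R$, and $\widehat R(s)$ lies outside that neighborhood with probability $O(e^{-cs})$. Since $\widehat R(s)\succeq s^{-1}I$ and $H$ has full column rank, we always have $\|\cK(\widehat R(s))\|\le Cs\|\widehat R(s)\|$. H\"older's inequality now gives
\begin{equation}\label{eq:rho}
\EE[\rho_s^4]\le Cs^{-4}.
\end{equation}

Let $\widehat\theta(s)=\cK(R)\overline{\y}(s)$, and let $\cG_s$ be generated by the residuals $\y(r)-H\widehat\theta(s)$, $r<s$. In the Gaussian linear model, $\widehat\theta(s)$ is independent of $\cG_s$, and the residuals are functions of the noise alone. The difference $\widehat\theta(s)-\widehat\theta(s+1)$ is $\cK(R)$ times the average of the first $s$ residuals at time $s+1$. Hence $\cG_s\subseteq\cG_{s+1}$, and
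\[
\xi_s=\xc(s+1)-\xc(s)=\frac{\bu^T\cK(R)\y(s)-\xc(s)}{s+1}
\]
is $\cG_{s+1}$-measurable. It is independent of $\cG_s$ and has law $\mathcal N(0,\sigma^2/(s(s+1)))$.

For $s\ge1$, adding $H\theta'$ to all observations adds $\bu^T\theta'$ to each of $\xc(s)$, $\widehat x(s)$, $Z(s)$ and $Z(s+1)$. All four depend only on slots before $s$. Therefore $\rho_s$ and
\[
W_s=\xc(s)-Z(s),\qquad\widetilde W_s=\xc(s)-Z(s+1)
\]
are $\cG_s$-measurable. It follows that the mean square errors of $\widehat x(t)$ and $Z(t)$ are $\sigma^2/t+\EE[\rho_t^2]$ and $\sigma^2/t+\EE[W_t^2]$, for every $\theta$. With~\eqref{eq:rho}, this proves~\eqref{eq:msehat}.

It remains to bound $\EE[W_t^2]$. By~\eqref{eq:Z}, one of three cases holds: $\widetilde W_s=-\rho_s$, or $\widetilde W_s=W_s-c_s>-\rho_s$, or $\widetilde W_s=W_s+c_s<-\rho_s$. Together with $|Z(s+1)-\widehat x(s)|\le s^{-1/3}$, this gives
\[
|\widetilde W_s|\le\max(|W_s|-c_s,\,|\rho_s|),\qquad|\widetilde W_s|\le|\rho_s|+s^{-1/3}.
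\]
Put $\widetilde\xi_s=\sgn(\widetilde W_s)\xi_s$ and $b_s=|\rho_s|+|\xi_s|$. The $\widetilde\xi_s$ are independent and have the same laws as the $\xi_s$, and $\EE[b_s^4]\le Cs^{-4}$. Since $|W_{s+1}|=\big||\widetilde W_s|+\widetilde\xi_s\big|$, we obtain
\begin{equation}\label{eq:lindley}
|W_{s+1}|\le\max\big(|W_s|+\widetilde\xi_s-c_s,\ b_s\big),\qquad|W_{s+1}|\le b_s+s^{-1/3}.
\end{equation}

Fix $\beta\in(0,1)$ and let $t_0=\lceil(1-\beta)t\rceil$. For large $t$ we have $t_0^{-1/3}\le\frac\beta2c_t(t-1-t_0)$. Use the second bound in~\eqref{eq:lindley} at $s=t_0$, and iterate the first one with $c_s\ge c_t$. This gives $|W_t|\le U+U'$, where
\[
U=\max_{t_0\le r<t}\ \sum_{s=r+1}^{t-1}\big(\widetilde\xi_s-(1-\beta)c_t\big),\qquad
U'=\max_{t_0\le r<t}\Big(b_r-\tfrac\beta2c_t(t-1-r)\Big)^+.
\]

We bound $U$ by Kingman's martingale argument for queues~\cite{Kingman}. Let $\lambda=2(1-\beta)c_tt_0^2/\sigma^2$. Each summand $X$ in $U$ is Gaussian with variance at most $\sigma^2/t_0^2$, so $\EE[e^{\lambda X}]\le1$. The maximal inequality for nonnegative supermartingales, applied backward from $s=t-1$, gives $\PP(U>z)\le e^{-\lambda z}$. Since $U\ge0$,
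\[
\EE[U^2]\le\frac{2}{\lambda^2}\le\frac{\sigma^4}{2(1-\beta)^6w^2\eps_t^2t^2}.
\]
For $U'$, we use $((b-x)^+)^2\le\min(b^2,b^4/x^2)$ for $b,x\ge0$ and sum over $r$:
\[
\EE[U'^2]\le\frac{C}{t^2}\Big(1+\sum_{j\ge1}\min\big(1,(\eps_tj)^{-2}\big)\Big)\le\frac{C}{\eps_tt^2},
\]
where $C$ depends on $\beta$. Finally, $\EE[W_t^2]\le(1+\beta)\EE[U^2]+(1+1/\beta)\EE[U'^2]$, and $1/\eps_t\le\gamma/\eps_t^2+1/\gamma$ for every $\gamma>0$. Choosing first $\beta$ and then $\gamma$ small proves~\eqref{eq:mseZ} for large $t$. The remaining times are covered by enlarging $C_\eta$.
\end{proof}

\end{document}
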